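# Average Reward Policy Evaluation from a Single Asymptotically Mean Stationary Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average reward evaluation in controllable systems with finite action and observation sets and an arbitrary hidden state space. Grinberg and Precup showed that a policy can be evaluated by running it, provided that it generates an asymptotically mean stationary (AMS) and ergodic process from every state in the closed convex hull of the reachable states. We strengthen this result in three ways. First, the policy need not be run. One trajectory of any unknown, exploring, finite memory policy that induces an AMS process yields a strongly consistent estimate, without resets, convergence tests or mixing rates. Second, the assumption on the evaluated policy is needed at only one state, and ergodicity is needed for only one of the two policies. Third, when a rate of convergence exists, the estimator adapts to it, and its error is minimax optimal up to logarithmic factors in the sample size. Examples show that natural weakenings of our assumptions defeat every estimator that is consistent on finite systems.

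## 1 Introduction

An agent facing an unknown system often has to decide which of several policies earns the most in the long run. When the state space is infinite, long-run averages may not even exist. Grinberg and Precup [1] approached this difficulty through asymptotic mean stationarity [2], working with systems in which every finite memory policy induces an AMS process. Their main result [1, Theorem 4] assumes that a policy $\pi$ generates an AMS and ergodic process from every state in the closed convex hull of the reachable states. It concludes that the rewards collected while running $\pi$ average to a constant that is independent of the starting state. Each policy therefore needs its own infinite run, or a test that says when the run may end. Their Theorem 5 removes ergodicity, but requires both such a test and a reset action. Off-policy methods avoid separate runs, but the closest guarantee for partially observable systems [3] assumes geometric mixing and a known behavior policy.

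In this paper we show that the AMS property is enough for off-policy evaluation. Suppose that an unknown finite memory policy explores the system and induces an AMS process. Averaging the system states that it visits gives a *mean state*. If the reward averages of $\pi$ converge almost surely when $\pi$ is started from this one state, then our estimator converges almost surely along the observed trajectory. Its limit is the value of $\pi$ whenever either process is ergodic. In particular, in the setting of [1, Theorem 4], one run of uniformly random actions evaluates countably many policies at once.

Section 2 fixes notation. Section 3 presents four systems that explain the choice of assumptions. Section 4 reviews existing guarantees and constructs the estimator. Section 5 proves the main theorem, and then treats convergence rates and resets.

## 2 Background

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. Put $\mathcal Z=\mathcal A\times\mathcal O$ and $\Omega=\mathcal Z^{\mathbb N}$, with the product topology and the shift $T$. We write $Z_t=(A_t,O_t)$ for the coordinates, $H_t=Z_1\cdots Z_t$ for the history, and $[w]$ for the cylinder of a word $w$. Sums over $t<n$ start at $t=0$.

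A *state* $\nu$ assigns to each word the product of the conditional probabilities of its observations. A *policy* $\beta$ does the same for its actions. Formally, both are maps $\mathcal Z^*\to[0,1]$ that equal 1 on the empty word, $\beta(w\,ao)$ does not depend on $o$, and

$$\sum_o\nu(w\,ao)=\nu(w),\qquad \sum_a\beta(w\,ao)=\beta(w).$$

Together they induce the process $P^\beta_\nu[w]=\nu(w)\beta(w)$, with expectation $E^\beta_\nu$. Put $\nu_h(w)=\nu(hw)/\nu(h)$, and define $\beta_h$ likewise. Given $H_t=h$, the future has law $P^{\beta_h}_{\nu_h}$.

Under word-by-word convergence, the states form a compact metrizable convex set $\mathcal K$. The system starts in a state $\mu$, and the states $\mu_h$ with $\mu(h)>0$ are *reachable*. Their closed convex hull is $\bar{\mathcal M}$. With this topology $\bar{\mathcal M}$ contains the mean states defined below, as intended in [1].

A law $P$ is *AMS* if $\bar P(F)=\lim_n\frac1n\sum_{t<n}P(T^{-t}F)$ exists for every event $F$. Then $\bar P$ is a stationary probability measure, called the *stationary mean*, and time averages of bounded measurable functions converge $P$-almost surely [2]. The laws $P$ and $\bar P$ agree on invariant events. The law $P$ is *ergodic* if all these events have probability 0 or 1.

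A *finite memory policy* with $m$ memory states has the form

$$b(z_1\cdots z_n)=\sum_{i_0,\dots,i_n}p(i_0)\prod_{t=1}^n\alpha(a_t\mid i_{t-1})\,\gamma(i_t\mid i_{t-1},z_t).\tag{1}$$

It is *soft* if all $\alpha(a\mid i)$ are positive. Let $\mathcal B$ be the compact set of policies obtained by varying the initial distribution $p$. This set is closed under $\beta\mapsto\beta_h$. Following [1], a system is *absolutely AMS* if $P^b_\mu$ is AMS for every finite memory $b$.

Throughout, $b$ is the *behavior* policy that generates the data. The *target* policy $\pi$ is known and may have unbounded memory.

**Definition 1.** *The policy $b$ **covers** $\pi$ if for each $k$ there is a finite $\kappa_k$ such that $\pi(w)\le\kappa_k\beta(w)$ for all $\beta\in\mathcal B$ and $w\in\mathcal Z^k$.*

Necessarily $\kappa_k\ge1$. A soft policy covers every policy.

**Definition 2.** *A **mean state** of $(\mu,b)$ is any limit point $\bar\mu$ of $\frac1n\sum_{t<n}E^b_\mu[\mu_{H_t}]$.*

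Mean states exist by compactness and belong to $\bar{\mathcal M}$. If $b$ is uniformly random and $P=P^b_\mu$ is AMS, then $\bar\mu(w)=|\mathcal A|^{|w|}\bar P[w]$. This is the stationary mean kernel of [1].

We will use the following form of Maker's ergodic theorem [7].

**Proposition 1.** *Let $\sigma$ preserve a probability measure, with invariant σ-field $\mathcal I$. If $[0,1]$-valued functions $g_j$ converge almost surely to $g$, then almost surely*

$$\lim_{k\to\infty}\limsup_{N\to\infty}\ \sup_{j\ge k}\Big|\frac1N\sum_{t<N}g_j\circ\sigma^t-E(g\mid\mathcal I)\Big|=0.$$

*Proof.* Let $\Delta_k=\sup_{j\ge k}|g_j-g|$. Birkhoff's theorem, applied to $g$ and $\Delta_k$, bounds the upper limit by $E(\Delta_k\mid\mathcal I)$. This decreases to zero. □

## 3 Systems in which evaluation fails

Our main theorem will assume that the behavior has finite memory, that it induces an AMS process, and that the target's averages converge almost surely from a mean state. Here we examine natural alternatives to these assumptions.

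In this section $\mathcal A=\{0,1\}$, the reward is an observed bit, and $\pi$ always plays 1. Let $L_t$ be the length of the run of actions equal to 1 that ends at time $t$. Except in Section 3.4, the behavior tosses a fair coin.

Call a sequence of estimates $g_n=g_n(H_n)$ *sound* if $g_n\to v$ in probability whenever the system is a finite partially observable Markov decision process (POMDP), the behavior is soft with finite memory, and $\pi$ has average reward $v$ almost surely from every reachable state. The stagewise constructions below follow the diagonal method familiar from ergodic time series [8].

### 3.1 Receding threshold

It is not enough to place the assumption on $\pi$ at all reachable states. Let $L_0=0$, and let the reward be 1 exactly when $L_t\ge\lceil t/2\rceil+3$. From every reachable state, $\pi$ eventually earns 1 at every step. Under the fair coin the rewards eventually vanish. Both processes are therefore AMS and ergodic.

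The probability that the fair coin ever earns a reward is at most $\sum_{t\ge1}2^{-\lceil t/2\rceil-3}=1/4$. Outside this event, the data coincide with those of the *zero system*, whose observations are all 0. Hence no sound estimator converges in probability to 1. The mean state in this example is the zero system.

### 3.2 Alternating threshold

The AMS property concerns all events, and convergence on cylinders cannot replace it.

**Proposition 2.** *For every sound estimator there is a system in which all word frequencies converge almost surely to those of the zero system, the mean state is the zero system, and $g_n$ does not converge in probability.*

*Proof.* We choose $0=n_0<n_1<\cdots$ inductively. During $(n_{j-1},n_j]$ the reward is $1\{L_t\ge j\}$ if $j$ is odd, and 0 if $j$ is even. Keeping the $j$-th rule forever gives a finite POMDP with value $j\bmod2$. Choose $n_j$ so that, in this POMDP, $g_{n_j}$ is within $1/4$ of that value with probability at least $1-2^{-j}$. The history $H_{n_j}$ has the same law in the final system, so $g_n$ does not converge in probability.

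For each $k$, all sufficiently late rewards require $L_t\ge k$. This event has probability at most $2^{-k}$ and limiting frequency $2^{-k}$. Letting $k\to\infty$ gives the claims about word frequencies and the mean state. □

### 3.3 Slow hidden bits

Almost sure convergence of the target's averages cannot be replaced by convergence in $L^1$. Given integers $0=k_1<k_2<\cdots$, say that a run length in $[k_j,k_{j+1})$ has *level* $j$.

**Proposition 3.** *For every sound estimator there is a system such that $P^b_\mu$ is stationary and ergodic, $\bar\mu=\mu$, and the reward averages under $P^\pi_\mu$ tend to 0 in $L^1$, but $g_n$ diverges almost surely.*

*Proof.* Let $\xi_j(t)$, $j\ge1$, be independent stationary hidden bits. At each step, $\xi_j$ is redrawn from Bernoulli$(1/(j+1))$ with probability $\delta_j>0$. Independently draw $L_0$ with $P(L_0\ge k)=2^{-k}$. The reward at time $t$ is $\xi_j(t)$, where $j$ is the level of $L_t$.

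Under the fair coin this process is a stationary factor of a product of mixing processes. It is therefore ergodic, and $\bar\mu=\mu$. Under $\pi$ the level tends to infinity, so the expected reward tends to 0.

Suppose that $k_1,\dots,k_j$ and $\delta_1,\dots,\delta_{j-1}$ have been chosen. For $v\in\{0,1\}$, paying $v$ whenever $L_t\ge k_j$ gives a finite POMDP with value $v$. Choose $n_j>n_{j-1}$ so that $P(|g_{n_j}-v|>1/4)\le2^{-j}$ in both of these POMDPs. Then put $\delta_j=2^{-j}/n_j$, and choose $k_{j+1}>k_j$ with $n_j2^{-k_{j+1}}\le2^{-j}$.

Except with probability $2\cdot2^{-j}$, up to time $n_j$ the bit $\xi_j$ is not redrawn and level $j+1$ is not reached. The data then agree with those of the POMDP with $v=\xi_j(0)$. Thus

$$P\big(|g_{n_j}-\xi_j(0)|>1/4\big)\le3\cdot2^{-j}.$$

By the two Borel–Cantelli lemmas, $g_{n_j}$ is eventually within $1/4$ of $\xi_j(0)$, while $\xi_j(0)$ takes both values infinitely often. □

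### 3.4 Behavior with unbounded memory

**Proposition 4.** *For every sound estimator there are a system $\mu$ and a policy $b$, with all action probabilities at least $1/4$, such that $P^b_\mu$ is stationary and ergodic, $\pi$ has average reward $1/2$ almost surely from the unique mean state, and $\limsup g_n\ge2/3$ almost surely.*

*Proof.* Let $(C_t)_{t\in\mathbb Z}$ be independent fair bits, and let $O_t=(R_t,C_t)$. The reward is $R_t=C_{t-\tau_j}$, where $j$ is the level of $L_{t-1}$ and $1\le\tau_1<\tau_2<\cdots$. Independently at each step, $A_t$ copies $R_t$, is forced to 0, or is forced to 1, with probabilities $1/2,1/4,1/4$. A forced 0 resets $L_t$, so these rules define a stationary ergodic factor of an i.i.d. sequence. Factor its law on positive times as $P^b_\mu$ by taking conditional probabilities. We will have $k_{j+1}\ge2k_j$.

*The mean state.* Let $\nu$ be the state that draws $(L_0,(C_s)_{s\le0})$ from the stationary law and then applies the observation rule to the actions it receives. Fix a word $w$ and a level $J$. If $t>\max(\tau_J,k_{J+1})$ and $L_t+|w|<k_{J+1}$, then $H_t$ reveals $L_t$ and every past bit needed in the next $|w|$ steps. In that case $\mu_{H_t}(w)$ is the probability given by the observation rule started from $(L_t,(C_s)_{s\le t})$. Take expectations and let $t\to\infty$, and then $J\to\infty$. This gives $E\mu_{H_t}(w)\to\nu(w)$, so $\bar\mu=\nu$.

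Under $\pi$, for each fixed initial run length, the first $n$ steps visit $O(\log n)$ levels. Each bit $C_s$ is therefore paid $O(\log n)$ times. Hoeffding's inequality and Borel–Cantelli show that the average reward tends to $1/2$ almost surely. This holds for all initial run lengths simultaneously, and hence for the random $L_0$.

*The parameters.* Given $k_1,\dots,k_j$ and $\tau_1,\dots,\tau_{j-1}$, consider the modified process in which $R_t$ is a fresh fair bit whenever $L_{t-1}\ge k_j$. It is Markov of finite order, so it factors into a finite POMDP and a soft finite memory policy. After a long run, action 1 earns a reward with conditional probability $3/4$, so $\pi$ has value $3/4$ there. Choose $n_j>n_{j-1}$ such that $P(g_{n_j}\le2/3)\le2^{-j}$ in the modified process. With $\tau_0=0$, set

$$\tau_j=\tau_{j-1}+n_j+3j,\qquad k_{j+1}=2k_j+n_j+3j.$$

With probability at least $1-2^{-j}$, a forced 0 occurs in $(-3j,0]$. From then until time $n_j$, no level above $j$ is reached. The bits used at level $j$ have indices at most $-3j-\tau_{j-1}$, whereas all other bits used or observed have larger indices. They therefore act as fresh bits, and the two versions of $H_{n_j}$ can be coupled to agree on this event. Hence $P^b_\mu(g_{n_j}\le2/3)\le2\cdot2^{-j}$, and Borel–Cantelli finishes the proof. □

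## 4 The AMS property and off-policy estimators

### 4.1 Existing guarantees

For fully observed Markov decision processes, efficient evaluation from one trajectory is possible under mixing and overlap conditions [4]. The closest work on partial observability is that of Hu and Wager [3]. They assume that both policies contract total variation by $e^{-1/t_0}$ per step, that the data are stationary, and that the behavior policy is known, with action probability ratios at most $e^\zeta$. Importance weighting over short windows then has mean squared error $O(n^{-2/(2+\zeta t_0)})$, which they prove to be minimax. They leave unknown behavior policies to future work.

Kara [5] proves convergence of discounted temporal difference learning for non-Markov processes under ergodicity and summability conditions. The limit there is described by an auxiliary Markov model. Estimated history-dependent behavior policies are analyzed in [6], for independent episodes of a Markov model. Estimation without mixing rates is classical for uncontrolled ergodic processes [8, 9]. We know of no earlier result that evaluates another policy's long-run reward in general systems from AMS data alone.

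### 4.2 An estimator that requires no rates

The estimator combines several known devices. Windowed weights come from [3]. Bounding truncation bias by the missing weight comes from Bottou et al. [10]. The choice of window is a variant of Lepski's method [11], which was used for policy evaluation in [12, 3]. The unknown behavior is replaced by a mixture of the kind used in universal prediction [13].

Let $\Theta_m$ be the product of simplices that parametrizes (1), with its uniform probability measure. Define the policy

$$q=\sum_{m\ge1}2^{-m}\int_{\Theta_m}b^\theta\,d\theta .$$

It is positive on every word. The next bound uses a standard volume argument, as in [14].

**Proposition 5.** *Let $d=m+5+\dim\Theta_m$. Every policy $\beta$ with $m$ memory states satisfies $\beta(w)\le n^dq(w)$ whenever $n\ge2$ and $|w|\le n$.*

*Proof.* Write $\beta=b^\theta$. The set $(1-1/n)\theta+\Theta_m/n\subset\Theta_m$ has measure $n^{-\dim\Theta_m}$. By (1), each $\theta'$ in this set satisfies $b^{\theta'}(w)\ge(1-1/n)^{2n+1}\beta(w)\ge\beta(w)/32$. □

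Fix *scores* $f_k:\mathcal Z^k\to[0,1]$, and put $V_k(\nu)=E^\pi_\nu f_k(H_k)$. The main example comes from a continuous reward $R:\Omega\to[0,1]$, such as any function of finitely many action–observation pairs. Its *average scores* are

$$f_k(w)=\frac1k\sum_{i<k}R\big(T^i(w\omega^*)\big),$$

where $\omega^*\in\Omega$ is a fixed continuation. By uniform continuity,

$$f_k(H_k)-\frac1k\sum_{i<k}R\circ T^i\longrightarrow0\quad\text{uniformly on }\Omega.\tag{2}$$

Let $N\ge3$ and $x=\log^2N$. Call a pair of positive integers $(k,B)$ *admissible* if $Bkx\le N$. For such a pair, write $w_t=Z_{t+1}\cdots Z_{t+k}$ and define

$$S(g)=\frac1N\sum_{t<N}\min\Big\{\frac{\pi(w_t)}{q_{H_t}(w_t)},B\Big\}\,g(w_t),\qquad\varepsilon=2\sqrt{\frac{Bkx}{N}}.$$

Let $I_{k,B}$ be the closed interval with center $S(f_k)$ and radius $|1-S(1)|+2\varepsilon$.

Start from $y=0$ and go through the admissible pairs in lexicographic order. At each pair, replace $y$ by the nearest point of $I_{k,B}$. Finally clip $y$ to $[0,1]$, and call the result $G_N$. This is a function of $H_{2N}$. Our estimator is

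$$\hat v_n=\frac1N\sum_{s<N}G_N\circ T^s,\qquad N=\lfloor n/3\rfloor.\tag{3}$$

It uses only $H_n$, the target policy and the scores.

**Proposition 6.** *There is $N_0=N_0(m,|\mathcal A|,|\mathcal O|)$ with the following property. Let $b$ have $m$ memory states and cover $\pi$. Let $\nu\in\mathcal K$, $\beta\in\mathcal B$ and $N\ge N_0$, and put $\bar V_j=\frac1N\sum_{t<N}V_j(\nu_{H_t})$. With $P^\beta_\nu$-probability at least $1-N^{-3}$, simultaneously for all $v\in[0,1]$ and $k\ge1$,*

$$|G_N-v|\le\sup_{j\ge k}|\bar V_j-v|+36\sqrt{k\kappa_k/N}\,\log N.\tag{4}$$

*Proof.* Write $\nu_t,\beta_t,q_t$ for $\nu_{H_t},\beta_{H_t},q_{H_t}$.

*Concentration step.* Fix an admissible pair and $g\in\{1,f_k\}$, and work first under $P^q_\nu$. The $t$-th summand $Y_t$ of $S(g)$ lies in $[0,B]$. Its conditional mean given $H_t$ is

$$c_t(g)=\sum_{w\in\mathcal Z^k}\nu_t(w)\min\{\pi(w),Bq_t(w)\}\,g(w)\le1.$$

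Thus $D_t=Y_t-c_t(g)$ satisfies $|D_t|\le B$ and $E(D_t^2\mid H_t)\le B$. Take $\lambda=\pm\sqrt{kx/(BN)}$, so that $|\lambda|B\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $E(e^{\lambda D_t}\mid H_t)\le e^{\lambda^2B}$.

The variable $D_t$ is a function of $H_{t+k}$. Successive conditioning therefore gives $E\exp\sum_{t\in J}(\lambda D_t-\lambda^2B)\le1$ for each residue class $J$ modulo $k$ in $\{0,\dots,N-1\}$. Averaging over the $k$ classes and using convexity,

$$E\exp\Big(\frac1k\sum_{t<N}(\lambda D_t-\lambda^2B)\Big)\le1.$$

Put $\bar c(g)=\frac1N\sum_{t<N}c_t(g)$. Markov's inequality, for both signs of $\lambda$, shows that

$$|S(g)-\bar c(g)|\le\varepsilon\tag{5}$$

except with probability $2e^{-x}$. There are at most $N^2$ admissible pairs. By Proposition 5, $P^\beta_\nu\le(2N)^dP^q_\nu$ on events determined by $H_{2N}$. So (5) holds for all pairs and both functions, except with $P^\beta_\nu$-probability $4N^2(2N)^de^{-x}$.

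Since $\sum_w\nu_t(w)\pi(w)=1$, we have $0\le\bar V_k-\bar c(f_k)\le1-\bar c(1)$. Together with (5), this gives

$$\bar V_k\in I_{k,B}\quad\text{for every admissible pair.}\tag{6}$$

*Truncation step.* Now work under $P^\beta_\nu$. Fix $k\le N$ and put

$$u_t=\sum_{w\in\mathcal Z^k}\nu_t(w)\beta_t(w)\,1\{q_t(w)<\beta_t(w)/4\},\qquad\rho_t=\sum_{w\in\mathcal Z^k}\nu_t(w)\sqrt{\beta_t(w)q_t(w)}.$$

Then $2-2\rho_t=\sum_w\nu_t(w)\big(\sqrt{\beta_t(w)}-\sqrt{q_t(w)}\big)^2\ge u_t/4$, so $\rho_t\le e^{-u_t/8}$.

Let $M_t=\sqrt{q(H_t)/\beta(H_t)}$. We have $E(M_{t+k}\mid H_t)=\rho_tM_t$, and $EM_t\le1$ by Cauchy–Schwarz. For a residue class $J$ with largest element $t^*$, successive conditioning gives

$$E\Big[M_{t^*+k}\exp\sum_{t\in J}u_t/8\Big]\le1.$$

Proposition 5 gives $M_{t^*+k}\ge(2N)^{-d/2}$. Using convexity as before, $E\exp\big(\sum_{t<N}u_t/(8k)\big)\le(2N)^{d/2}$. Hence

$$\frac1N\sum_{t<N}u_t\le\frac{8kx}N\tag{7}$$

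for all $k\le N$, except with probability $N(2N)^{d/2}e^{-x}$. Choose $N_0$ so that $5N^2(2N)^de^{-x}\le N^{-3}$ for $N\ge N_0$. Assume from now on that (5) and (7) hold.

*Selection step.* Fix $k$ and take $B=\lceil4\kappa_k\rceil\le5\kappa_k$. If $(k,B)$ is not admissible, the last term of (4) exceeds 1 and there is nothing to prove.

Suppose that it is admissible. If $q_t(w)\ge\beta_t(w)/4$, then $Bq_t(w)\ge\pi(w)$, and $w$ is not truncated. For the remaining words we use $\pi(w)\le\kappa_k\beta_t(w)$. This gives $1-c_t(1)\le\kappa_ku_t$, and by (7),

$$1-\bar c(1)\le2Bkx/N\le\varepsilon.$$

Hence $|1-S(1)|\le2\varepsilon$, and $I_{k,B}$ has length at most $8\varepsilon\le36\sqrt{k\kappa_k/N}\log N$. By (6), once $(k,B)$ has been processed, $|y-v|$ is at most the right side of (4).

Each later interval contains some $\bar V_j$ with $j\ge k$. Projection onto that interval moves $y$ to a point between $y$ and $\bar V_j$, which preserves the bound. The final clipping preserves it as well. □

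## 5 Average reward evaluation from one AMS trajectory

Proposition 6 leaves us with averages of $V_j$ over the visited states. These states are hidden, and the AMS assumption concerns only actions and observations. We handle this by representing the stationary mean as a mixture of systems that are run by the same finite memory controller and that average to $\bar\mu$.

**Proposition 7.** *Let $b$ have finite memory, let $P=P^b_\mu$ be AMS, and let $\bar\mu$ be a mean state. There is a probability measure $\Lambda$ on $\mathcal K\times\mathcal B$ such that*

$$\bar P=\int P^\beta_\nu\,d\Lambda(\nu,\beta),\qquad P^\pi_{\bar\mu}=\int P^\pi_\nu\,d\Lambda(\nu,\beta)\quad\text{for every policy }\pi.\tag{8}$$

*Moreover, the measure $Q(d\nu,d\beta,d\omega)=\Lambda(d\nu,d\beta)P^\beta_\nu(d\omega)$ is preserved by the almost everywhere defined map $\tilde T(\nu,\beta,\omega)=(\nu_{Z_1},\beta_{Z_1},T\omega)$.*

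*Proof.* We use the Krylov–Bogolyubov argument. Let $\Lambda_n$ be the average over $t<n$ of the laws of $(\mu_{H_t},b_{H_t})$ under $P$. From a subsequence defining $\bar\mu$, extract a further subsequence along which $\Lambda_n$ converges weakly to some $\Lambda$. Integrating the continuous functions $\nu(w)\beta(w)$ and $\nu(w)\pi(w)$ proves (8) on cylinders, and hence on all events.

The pair $(\mu_{H_t},b_{H_t})$ is a Markov chain with transition operator

$$\Gamma F(\nu,\beta)=\sum_{z:\ \nu(z)\beta(z)>0}\nu(z)\beta(z)F(\nu_z,\beta_z).$$

If $F$ is continuous, so is $\Gamma F$. Indeed, each term is continuous where its coefficient is positive, and tends to zero with that coefficient. Also $|\int(\Gamma F-F)\,d\Lambda_n|\le2\|F\|_\infty/n$. Hence $\Lambda$ is invariant for $\Gamma$.

For bounded measurable $\Phi$, put $F(\nu,\beta)=E^\beta_\nu\Phi(\nu,\beta,\cdot)$. Conditioning on $Z_1$ gives

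$$\int\Phi\circ\tilde T\,dQ=\int\Gamma F\,d\Lambda=\int F\,d\Lambda=\int\Phi\,dQ.\qquad\square$$

We can now prove the main result.

**Theorem 8.** *Let $b$ be a finite memory policy that covers $\pi$, and suppose that $P=P^b_\mu$ is AMS. Suppose that for one mean state $\bar\mu$, the scores $f_k(H_k)$ converge $P^\pi_{\bar\mu}$-almost surely to a limit $f$. Put $v=E^\pi_{\bar\mu}f$. Then $\hat v_n$ converges $P$-almost surely, and its limit has expectation $v$. If either $P$ is ergodic or $f$ is almost surely constant, then*

$$\hat v_n\longrightarrow v\qquad P\text{-almost surely}.$$

*Proof.* Take $\Lambda$, $Q$ and $\tilde T$ from Proposition 7. Define $f=\limsup_kf_k(H_k)$ everywhere, and let $V(\nu)=E^\pi_\nu f$. By (8), for $\Lambda$-almost every $(\nu,\beta)$ the scores converge $P^\pi_\nu$-almost surely. Bounded convergence gives $V_j(\nu)\to V(\nu)$ almost everywhere. Also $\int V\,d\Lambda=v$.

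*Convergence under the stationary mean.* Let $U=E_Q(V\mid\mathcal I)$, where $\mathcal I$ is the invariant σ-field of $\tilde T$. Since $V_j\circ\tilde T^t=V_j(\nu_{H_t})$, Proposition 1 gives

$$\lim_{k\to\infty}\limsup_{N\to\infty}\ \sup_{j\ge k}|\bar V_j-U|=0\qquad Q\text{-almost surely}.$$

Proposition 6 holds with the same $N_0$ for all $(\nu,\beta)$. By Borel–Cantelli, $Q$-almost surely (4) holds for all large $N$. It holds simultaneously for all reference values, so we may use $U$ as that value. Letting $N\to\infty$ and then $k\to\infty$ shows that $G_N\to U$ almost surely.

The variable $G_N$ depends only on $\omega$, whose law under $Q$ is $\bar P$. Hence $G_N$ converges $\bar P$-almost surely to a limit $G$ with $E_{\bar P}G=E_QU=v$. Apply Proposition 1 again, now to the functions $G_N$ and the shift $T$. By (3),

$$\hat v_n\longrightarrow E_{\bar P}(G\mid\mathcal G)\qquad\bar P\text{-almost surely},$$

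where $\mathcal G$ is the invariant σ-field of $T$. This limit has expectation $v$.

*Convergence under the observed law.* By (3), $|\hat v_n\circ T-\hat v_n|\le1/N$ everywhere. Thus $\liminf\hat v_n$ and $\limsup\hat v_n$ are invariant functions, and their joint law is the same under $P$ and $\bar P$. So $\hat v_n$ converges $P$-almost surely to an invariant limit with expectation $v$.

If $P$ is ergodic, this limit is constant and therefore equals $v$. If instead $f=v$ almost surely under $P^\pi_{\bar\mu}$, then $V=v$ almost everywhere by (8). Hence $G=v$, and the limit is again $v$. □

For average scores, this gives the following strengthening of [1, Theorem 4].

**Corollary 9.** *Let $b$ be a soft finite memory policy such that $P^b_\mu$ is AMS; in an absolutely AMS system, every soft finite memory policy qualifies. Let $\bar\mu$ be a mean state, and let $\Pi$ be a countable class of policies. Suppose that for each $\pi\in\Pi$ the process $P^\pi_{\bar\mu}$ is AMS, with stationary mean $\bar P_\pi$, and that at least one of $P^b_\mu$ and $P^\pi_{\bar\mu}$ is ergodic. Then for every continuous reward $R:\Omega\to[0,1]$,*

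$$P^b_\mu\Big(\hat v_n(\pi)\to E_{\bar P_\pi}R\ \text{ for all }\pi\in\Pi\Big)=1.$$

*The assumptions on $\Pi$ hold under the hypothesis of [1, Theorem 4], and the limits are then the values appearing in that theorem.*

*Proof.* By (2) and the AMS property, the scores converge almost surely under $P^\pi_{\bar\mu}$. Their limit is invariant and has expectation $E_{\bar P_\pi}R$. It is constant if $P^\pi_{\bar\mu}$ is ergodic. Apply Theorem 8 to each $\pi$. For the last statement, recall that $\bar\mu\in\bar{\mathcal M}$. Under the hypothesis of [1], all states in $\bar{\mathcal M}$ give ergodic processes with the same stationary mean [1, Proposition 3]. □

The rewards in [1] may be arbitrary bounded measurable functions of the infinite future. These are covered in the following sense. Taking the countably many cylinder indicators as rewards shows that almost every trajectory determines each measure $\bar P_\pi$. It therefore determines $E_{\bar P_\pi}R$ for all bounded measurable $R$ at once.

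The controlled queue of [1, Section 3.1] illustrates the gain from assuming convergence at only one state. One action adds a customer, and the other removes one if possible. Let the observation and reward indicate whether the queue is empty, and let $b$ add a customer with probability $0.4$. The queue is then positive recurrent, and $\bar\mu$ is a geometric mixture of finite queue lengths. Theorem 8 evaluates the policy with any arrival probability $p$. Its value is $(1-2p)/(1-p)$ for $p<1/2$, and 0 otherwise.

For $p<1/2$, the hypothesis of [1, Theorem 4] fails in this example. The set $\bar{\mathcal M}$ contains the infinitely long queue, and mixing it with the empty queue gives a non-ergodic process. The uniform mixing assumption of [3] fails too, since long queues take arbitrarily long to empty.

**Systems with a convergence rate.** When a rate exists, the estimator benefits from it without being told what it is.

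**Theorem 10.** *Let $b$ be a finite memory policy that covers $\pi$. Suppose that $|V_k(\mu_h)-v|\le\phi(k)$ for all $k$ and all reachable states $\mu_h$, where $v\in[0,1]$ and $\phi$ is nonincreasing. If $N=\lfloor n/3\rfloor\ge N_0$, then with $P^b_\mu$-probability at least $1-N^{-2}$,*

$$|\hat v_n-v|\le\inf_{k\ge1}\Big\{\phi(k)+36\sqrt{k\kappa_k/N}\,\log N\Big\}.$$

*Proof.* Conditionally on $H_s$, apply Proposition 6 to $G_N\circ T^s$, with $\nu=\mu_{H_s}$ and $\beta=b_{H_s}$. Take a union bound over $s<N$ and average. □

Consider the setting of [3] with finite observation and reward sets and a soft behavior policy. Take $f_k$ to be the reward at step $k$. Then $\phi(k)=O(e^{-k/t_0})$ and $\kappa_k=O(e^{\zeta k})$. Evaluating the bound at $k=\lceil\log n/(\zeta+2/t_0)\rceil$ gives mean squared error

$$O\big(n^{-2/(2+\zeta t_0)}\log^3n\big).$$

This is their rate up to logarithms. It requires no knowledge of the behavior policy, of $t_0$ or of $\zeta$, and no mixing or stationarity of the data.

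Theorem 10 is also nearly optimal for other moduli $\phi$. Let actions and rewards be binary, and let $f_k$ be the reward at step $k$. Let $\pi$ always play 1, and let $b$ play 1 independently with probability $1/\kappa$, where $\kappa>1$. For nonincreasing $\phi$ with values in $[0,1]$ and $\phi(1)>0$, put

$$\Psi(n)=\min_{k\ge1}\big\{\phi(k)+\sqrt{\kappa^k/n}\big\}.$$

The minimizer is $O(\log n)$, and $\kappa_k=\kappa^k$. So for large $n$ the bound in Theorem 10 is at most $\Psi(cn/\log^3n)$, where $c>0$ depends only on $\kappa$. The following two-point argument is in the spirit of the lower bound in [3].

**Proposition 11.** *Let $n\ge\kappa/\phi(1)^2$. For every estimator, even one that knows $b$ and $\phi$, there is a finite POMDP satisfying the assumption of Theorem 10 on which the error is at least $\Psi(n)/(16\sqrt\kappa)$ with probability at least $1/4$.*

*Proof.* Let $k$ be the largest integer with $\sqrt{\kappa^k/n}\le\phi(k)$, and put $\delta=\frac14\sqrt{\kappa^k/n}$. By maximality, $\Psi(n)\le2\sqrt{\kappa^{k+1}/n}=8\sqrt\kappa\,\delta$.

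In the first system all rewards are fair bits. The second differs only in paying Bernoulli$(1/2+\delta)$ when the last $k$ actions are all 1. The values are $1/2$ and $1/2+\delta$. Both systems satisfy the assumption, since $V_j$ equals the value for $j\ge k$, and $\delta\le\phi(j)$ for $j<k$.

The Kullback–Leibler divergence of the second law of $H_n$ from the first is at most $n\kappa^{-k}\cdot4\delta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. In one of the two systems, the error is therefore at least $\delta/2$ with probability at least $1/4$. □

**Systems with a reset action.** Suppose that some action always returns the system to $\mu$, and that $P^\pi_\mu$ is AMS with stationary mean $\bar P_\pi$. Let $\pi'$ reset once and then follow $\pi$. From every reachable state, the trajectory of $\pi'$ after its first step has law $P^\pi_\mu$. By (2), the average scores of a continuous reward $R$ satisfy the assumption of Theorem 10 for $\pi'$, with $v=E_{\bar P_\pi}R$ and some $\phi(k)\to0$. By Borel–Cantelli, $\hat v_n(\pi')\to E_{\bar P_\pi}R$ almost surely under every soft finite memory behavior. This recovers the value in [1, Theorem 5] as an almost sure limit, without a convergence test.

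## 6 Conclusions and future work

One AMS trajectory of an exploring finite memory policy determines the long-run reward of other policies, under a convergence assumption at a single state and ergodicity of either process. The estimator needs no model, reset or knowledge of the behavior policy. Section 3 shows that the mean state, the full AMS property, almost sure convergence and finite memory each play a necessary role.

Theorem 8 gives no stopping rule with certified accuracy, and none exists in this generality. Over any fixed time span, a system that rewards only sufficiently long runs is nearly indistinguishable from the zero system. Two questions remain open here. The mixture $q$ is a theoretical device, and an efficiently computable replacement would be useful. It would also be useful to know when the convergence is uniform over a continuum of policies, since this is what policy improvement from one trajectory would require.
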